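# Euler Likelihoods of Lipschitz, Uniformly Elliptic Diffusions: The Rate √d/N up to a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a $d$-dimensional diffusion whose drift $b$ and diffusion matrix $a$ are Lipschitz in space and time. The matrix is measured in Hilbert–Schmidt norm, and its eigenvalues lie between two positive constants. Put $D=d+|b(0,x_0)|^2$. We construct a grid of at most $N$ steps on which the Euler transition density is within Hellinger distance $C\sqrt{D(1+\log N)}/N$ of the true one. The constant does not depend on $d$, and no further smoothness is assumed. When $D$ is of order $d$, no grid improves on this rate over the class, apart from the factor $\sqrt{\log N}$. Equal steps attain the same rate in Wasserstein distance, but their Hellinger error can be of order $\min(1,\sqrt{d/N})$.

## Introduction

Neural networks are used in market risk measurement because a portfolio depends on too many factors for local smoothing methods. Our starting point is the thesis [T], whose last chapter models $d$ prices by a diffusion with network coefficients. Following Pedersen [1995], it replaces the unknown transition density by that of an Euler scheme with $N$ steps between observations.

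Theorem 4.4.1 of [T] asserts convergence in $L^1$, without a rate. Its proof uses a change of measure, and is written for a volatility that does not depend on the state. Section 4.3.5 of [T] permits unequal steps but does not exploit them. Two questions remain. How fast must $N$ grow with the number of assets? Where should the steps be placed?

The existing error bounds known to us leave these questions open.

- **Bounds of order $1/N$ require smooth coefficients.** For densities, see Bally and Talay [1996] and Gobet and Labart [2008]. The closest result to ours is that of Alfonsi, Jourdain and Kohatsu-Higa [2015]. They bound the Wasserstein distances by $C\sqrt{\log N}/N$ when the coefficients have two bounded derivatives. These works do not determine the dependence on $d$.
- **For Lipschitz coefficients the available order is $1/2$.** See Mikulevičius and Platen [1991] and, for densities, Konakov and Menozzi [2017]. The dimension is again fixed.
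- **Bounds with sharp dependence on $d$ concern constant volatility.** For Langevin sampling with accuracy $\varepsilon$, about $d/\varepsilon^2$ steps suffice (Dalalyan [2017], Durmus and Moulines [2019]). Under conditions on higher derivatives this becomes $\sqrt d/\varepsilon$ (Li, Zha and Tao [2022], Altschuler and Chewi [2024]). We recall, but have not been able to check, that Pedrotti and Whalley [2026] remove those conditions for strongly convex potentials in Wasserstein distance. We claim no novelty for that case.

We treat state-dependent, uniformly elliptic volatility and an arbitrary drift, both merely Lipschitz. Up to logarithms, and when $D$ is of order $d$, the worst-case number of steps needed for a small error $\varepsilon$ is as follows.

| | Equal steps | Best grid |
|---|---|---|
| Wasserstein distance | $\sqrt d/\varepsilon$ | $\sqrt d/\varepsilon$ |
| Hellinger distance between densities | $d/\varepsilon^2$ | $\sqrt d/\varepsilon$ |

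Thus moving the steps towards the observation date reduces their required number to its square root.

Section 1 states the results. Section 2 proves an integration by parts inequality for Euler chains which uses one derivative of the coefficients and costs only a factor $\sqrt D$ in the dimension. Section 3 applies it along an interpolation between two step sizes. Section 4 treats sample likelihoods, risk measures and equilibrium laws.

Several ideas are borrowed. Alfonsi, Jourdain and Kohatsu-Higa compare two Euler schemes and integrate by parts using Malliavin calculus. Our gradient estimates are discrete versions of semigroup arguments described by Bakry, Gentil and Ledoux [2014]. Lemma 2.6 is in the spirit of Lyons and Zheng [1988]. Grids refined towards maturity occur in Geiss [2002], and Pagès and Panloup [2023] combine decreasing steps with smoothing to obtain total variation bounds.

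## Frequently Used Notation

| Symbol | Meaning |
|---|---|
| $\lvert\cdot\rvert$, $\langle\cdot,\cdot\rangle$ | Euclidean norm and product of vectors, matrices and arrays (Hilbert–Schmidt for matrices) |
| $\lVert U\rVert$ | $(E\lvert U\rvert^2)^{1/2}$ |
| $\nabla w$ | Array of all first derivatives of $w$ |
| $C_b^\infty$ | Smooth functions that are bounded together with every derivative |
| $H(\mu,\nu)$ | Hellinger distance, $H^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ |
| $W_2(\mu,\nu)$ | Quadratic Wasserstein distance |
| $D$ | $d+\lvert b(0,x_0)\rvert^2$ |
| $L$ | $1+\log N$ |
| $C$ | A constant depending only on $K,\lambda,\Lambda,T$ below, and **never on $d$** |

The distance between two random variables means the distance between their laws. Recall that $|\mu(A)-\nu(A)|\le H(\mu,\nu)$ for every event $A$.

## 1 Security Price Model and Approximate Transition Densities

### 1.1 Regularity Conditions

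Let
$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^d,\qquad 0\le t\le T,$$
and put $a=\sigma\sigma^\top$. For both $c=b$ and $c=a$ we assume:

- **(A1)** $|c(t,x)-c(t,y)|\le K|x-y|$.
- **(A2)** $|c(t,x)-c(s,x)|\le K\sqrt d\,|t-s|$.

We also assume:

- **(A3)** $\lambda I\le a(t,x)\le\Lambda I$, where $\lambda>0$.

With this normalisation, $d$ independent copies of a scalar model have the same constants as one copy. Conditions (A2) and (A3) strengthen the continuity in time and the positive definiteness assumed in [T].

The Lipschitz constant of a network is at most the product of the operator norms of its layers and the Lipschitz constants of its activations. The activations need not be differentiable. Under (A3), a Lipschitz constant $K_\sigma$ for $\sigma$ gives the constant $2\sqrt\Lambda K_\sigma$ for $a$.

All laws below depend only on $(b,a)$, so we take $\sigma=a^{1/2}$. For symmetric $A,B\ge\lambda I$,
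$$|A^{1/2}-B^{1/2}|\le \frac{|A-B|}{2\sqrt\lambda}.\tag{1.1}$$
Indeed, $M=A^{1/2}-B^{1/2}$ satisfies $A^{1/2}M+MB^{1/2}=A-B$, and one takes the scalar product with $M$.

### 1.2 Definition: Euler Chain and Graded Grid

The Euler chain on a deterministic grid $0=t_0<t_1<\cdots$ starts at $x_0$ and satisfies
$$Y_{k+1}=Y_k+b(t_k,Y_k)(t_{k+1}-t_k)+\sigma(t_k,Y_k)(W_{t_{k+1}}-W_{t_k}).$$
The density of its final value is Pedersen's approximate transition density.

Given $N\ge1$, let $J\geq0$ be the largest integer with $2^{J+1}-1\le N$. Put
$$s_j=T(1-8^{-j})\quad(0\le j\le J),\qquad s_{J+1}=T.$$
The **graded grid** divides $[s_j,s_{j+1}]$ into $2^{J-j}$ equal steps, for $0\le j\le J$. It has at most $N$ steps, and depends neither on the coefficients nor on $d$.

### 1.3 Theorem: Transition Densities on the Graded Grid

*Under (A1)–(A3), the final value $Y^{\rm gr}$ of the Euler chain on the graded grid satisfies, for all $d,N\ge1$,*
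$$H(Y^{\rm gr},X_T)\le C\,\frac{\sqrt{D(1+\log N)}}{N}.$$

### 1.4 Theorem: Equal Steps

*Assume (A1)–(A3). Let $Y_N$ be the Euler chain after $N$ steps of length $h$, where $Nh\le T$. Then*
$$W_2(Y_N,X_{Nh})\le Ch\sqrt{DL},\qquad H(Y_N,X_{Nh})\le C\sqrt{hDL}.$$

### 1.5 Theorem: Lower Bounds

*Take $T=K=1$, $\lambda=1/2$ and $\Lambda=3/2$. There are absolute constants $c_0>0$ and $N_0$ such that the following hold for every $d$.*

*(a) There is a time-independent model satisfying (A1)–(A3), with $D=2d$, for which the Euler endpoint $Y$ on every deterministic grid of at most $N$ steps satisfies*
$$W_2(Y,X_1)\ge c_0\frac{\sqrt d}N,\qquad H(Y,X_1)\ge c_0\min\Big(1,\frac{\sqrt d}N\Big).$$

*(b) For each $N\ge N_0$ there is a time-independent model satisfying (A1)–(A3), depending on $N$ and with $b=0$, for which $N$ equal steps give*
$$H(Y_N,X_1)\ge c_0\min\big(1,\sqrt{d/N}\big).$$

## 2 Some Technical Results

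### 2.1 Two Standard Tools

#### 2.1.1 Gaussian Scores

Let $Z\sim N(m,S)$ with $S\ge sI$. Let $(m,S)$ depend on a real parameter, with derivative $(\dot m,\dot S)$. For $f\in C_b^\infty$, the derivative of $Ef(Z)$ equals
$$E\big[\langle\dot m,\nabla f(Z)\rangle+\tfrac12\langle\dot S,\nabla^2f(Z)\rangle\big]=E[f(Z)\zeta].\tag{2.1}$$
The score $\zeta$ is centred, and
$$E\zeta^2=\dot m^\top S^{-1}\dot m+\tfrac12|S^{-1/2}\dot SS^{-1/2}|^2\le\frac{|\dot m|^2}{s}+\frac{|\dot S|^2}{2s^2}.\tag{2.2}$$
Taking $\dot S=0$ and optimising over unit vectors $\dot m$ gives
$$|E\nabla f(Z)|^2\le s^{-1}E|f(Z)-Ef(Z)|^2.\tag{2.3}$$
Summing over components shows that (2.3) holds for array-valued $f$ with the same constant.

#### 2.1.2 Lemma: Distances along a Curve

*Let $(U_\tau)_{0\le\tau\le1}$ be random vectors, almost surely $C^1$ in $\tau$, with $\sup_\tau(|U_\tau|+|\partial_\tau U_\tau|)$ square integrable. In each hypothesis below, $\tau\in[0,1]$ and the scalar function $g\in C_b^\infty$ are arbitrary.*

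*(a) If $|\partial_\tau Eg(U_\tau)|\le\varepsilon\|g(U_\tau)\|$, then $H(U_0,U_1)\le\varepsilon/2$.*

*(b) If $|\partial_\tau Eg(U_\tau)|\le\varepsilon\|\nabla g(U_\tau)\|$, then $W_2(U_0,U_1)\le\varepsilon$.*

**Proof.** Write $\mu_\tau$ for the law of $U_\tau$.

(a) The identity $2\sqrt{pq}=\inf_{\psi>0}(\psi p+q/\psi)$ gives the usual dual formula
$$H^2(\mu_0,\mu_1)=\sup\Big\{\int\frac{\varphi}{1+\varphi}\,d\mu_1-\int\varphi\,d\mu_0:\ \varphi\in C_b^\infty,\ \inf\varphi>-1\Big\}.$$
For $\varphi_\tau=\varphi/(1+\tau\varphi)$ we have $\partial_\tau\varphi_\tau=-\varphi_\tau^2$. Hence
$$\frac d{d\tau}E\varphi_\tau(U_\tau)\le-\|\varphi_\tau(U_\tau)\|^2+\varepsilon\|\varphi_\tau(U_\tau)\|\le\varepsilon^2/4.$$
Integrate over $\tau$.

(b) For $\varphi\in C_c^\infty((0,1)\times\mathbb R^d)$, the hypothesis gives
$$\Big|\iint\partial_\tau\varphi\,d\mu_\tau d\tau\Big|\le\varepsilon\Big(\iint|\nabla\varphi|^2d\mu_\tau d\tau\Big)^{1/2}.$$
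By the Riesz theorem there is a field $v$ with $\partial_\tau\mu_\tau+\operatorname{div}(v_\tau\mu_\tau)=0$ and $\iint|v_\tau|^2d\mu_\tau d\tau\le\varepsilon^2$. A weakly continuous solution of this equation with finite second moments satisfies $W_2(\mu_0,\mu_1)\le\int_0^1\|v_\tau\|_{L^2(\mu_\tau)}d\tau$ (Ambrosio, Gigli and Savaré [2008], Theorem 8.3.1). ♦

We shall also use that $H^2$ and $W_2^2$ are jointly convex, and lower semicontinuous under weak convergence.

### 2.2 The Interpolating Chain

Until the end of Section 3.1 we suppose that $a$ and $b$ are smooth in $x$, with all derivatives of positive order bounded. This only justifies the calculations. No estimate depends on derivatives of order greater than one.

Fix $h$ and $N$ with $Nh\le T$, and fix $\tau\in[0,1]$. Put $t_k=kh$ and $\delta=h/2$. With independent standard normal vectors $\xi_k,\xi'_k$ and $Y_0=x_0$, define
$$\begin{aligned}
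Z_k&=Y_k+\delta\,b(t_k,Y_k)+\sqrt\delta\,\sigma(t_k,Y_k)\,\xi_k,\\
Y_{k+1}&=Z_k+\delta\,b_k^\tau+\sqrt\delta\,(a_k^\tau)^{1/2}\xi_k'.
\end{aligned}$$
Here, for $c=a$ and $c=b$,
$$c_k^\tau=c(t_k,Y_k)+\tau\Delta_kc,\qquad \Delta_kc=c(t_k+\delta,Z_k)-c(t_k,Y_k).$$
For $\tau=0$ a transition has the law of one Euler step of length $h$. For $\tau=1$ it consists of two Euler steps of length $h/2$. All estimates will be uniform in $\tau$.

We have $|b(t,x)|\le C\sqrt D+K|x-x_0|$ and $\operatorname{tr}a\le\Lambda d$. The discrete Gronwall lemma therefore gives, for every node $U$ of this chain or of any Euler chain on $[0,T]$,
$$\|U-x_0\|+\sup_{t\le T}\|b(t,U)\|\le C\sqrt D.\tag{2.4}$$
The same holds for $U=X_s$. It follows that
$$\|Y_{k+1}-Y_k\|+\|\Delta_ka\|+\|\Delta_kb\|\le C\sqrt{Dh}.\tag{2.5}$$

Let $Q_kw(x)=E[w(Y_{k+1})\mid Y_k=x]$ and $Q_{k,l}=Q_k\cdots Q_{l-1}$, with $Q_{l,l}$ the identity. These operators preserve $C_b^\infty$. All test functions below belong to $C_b^\infty$ and may be array-valued. Define
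$$\|w\|_k=\|w(Y_k)\|,\qquad V_kw=Q_k|w|^2-|Q_kw|^2,\qquad B_kw=\nabla Q_kw-Q_k\nabla w,$$
and
$$e_k(w)=\|w(Y_{k+1})-Q_kw(Y_k)\|.$$
Thus $e_k(w)^2=E\,V_kw(Y_k)=\|w\|_{k+1}^2-\|Q_kw\|_k^2$.

### 2.3 Lemma: One Step

*At every point of $\mathbb R^d$,*
$$|\nabla Q_kw|^2\le Ch^{-1}V_kw,\tag{2.6}$$
$$|B_kw|\le Ch\,|Q_k\nabla w|+C(h\,V_k\nabla w)^{1/2},\tag{2.7}$$
$$|\nabla Q_kw|^2+\tfrac12V_k\nabla w\le(1+Ch)\,Q_k|\nabla w|^2.\tag{2.8}$$

**Proof.** It suffices to treat scalar $w$. The general case follows by summing squares over components, with Minkowski's inequality for (2.7). Fix $Y_k=x$ and a unit vector $v$.

The joint density of $(Z_k,Y_{k+1})$ is a product of two Gaussian densities. Differentiate it with respect to $x$ in the direction $v$. By (2.2), the two resulting centred scores have second moments at most
$$\frac{(1+\delta K)^2}{\lambda\delta}+\frac{K^2}{2\lambda^2}\qquad\text{and}\qquad\frac{\delta K^2}{\lambda}+\frac{K^2}{2\lambda^2}.$$
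The Cauchy–Schwarz inequality gives $|\partial_vQ_kw|^2\le Ch^{-1}V_kw$, which proves (2.6).

Next differentiate the recursion with the noises fixed, and put $\eta=\partial_vY_{k+1}-v$. Then
$$\eta=\delta\,\partial_vb+\sqrt\delta\,(\partial_v\sigma)\xi_k+\delta\,\partial_vb_k^\tau+\sqrt\delta\,\big(\partial_v(a_k^\tau)^{1/2}\big)\xi_k'.$$
By (A1) and (1.1), the first two derivatives have norm at most $C$. The last two have norm at most $C(1+|\partial_vZ_k|)$ and are independent of $\xi_k'$. Since $E|M\xi_k|^2=|M|^2$ for a fixed matrix $M$, we obtain $\|\partial_vZ_k\|\le C$, and then
$$|E\eta|\le Ch,\qquad E|\eta|^2\le Ch.$$
Now $\langle v,B_kw\rangle=E\langle\nabla w(Y_{k+1}),\eta\rangle$. Splitting $\nabla w(Y_{k+1})$ into its mean and its centred part proves (2.7).

Finally, put $p=|Q_k\nabla w|$ and $q=V_k\nabla w$. By (2.7) and Young's inequality,
$$|\nabla Q_kw|^2\le\big((1+Ch)p+C\sqrt{hq}\big)^2\le(1+C'h)p^2+(\tfrac12+C'h)q.$$
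Since $p^2+q=Q_k|\nabla w|^2$, this gives (2.8). ♦

### 2.4 Lemma: Many Steps

*Let $1\le l\le N$, and put $m_k=\nabla Q_{k,l}\phi$ for $0\le k\le l$. Then*
$$\max_{k\le j}\|m_k\|_k^2+\sum_{k<j}e_k(m_{k+1})^2\le C\|m_j\|_j^2\qquad(j\le l),\tag{2.9}$$
$$t_l\|m_0\|_0^2+h\sum_{k<l}\|m_k\|_k^2\le C\|\phi\|_l^2,\tag{2.10}$$
$$\sqrt h\sum_{k\le l-2}e_k(m_{k+1})\le C\sqrt L\,\|\phi\|_l.\tag{2.11}$$

**Proof.** Taking expectations in (2.8) gives
$$\|m_k\|_k^2+\tfrac12e_k(m_{k+1})^2\le(1+Ch)\|m_{k+1}\|_{k+1}^2.$$
Iteration proves (2.9).

Put $w_k=Q_{k,l}\phi$. By (2.6), $h\|m_k\|_k^2\le C(\|w_{k+1}\|_{k+1}^2-\|w_k\|_k^2)$. This telescopes and bounds the sum in (2.10). The first term of (2.10) is at most a constant times that sum, by (2.9).

Multiply (2.9) by $h$, sum over $j<l$ and use (2.10). This gives
$$h\sum_{k\le l-2}(l-1-k)\,e_k(m_{k+1})^2\le C\|\phi\|_l^2.$$
Since $\sum_{i\le N}1/i\le L$, the Cauchy–Schwarz inequality yields (2.11). ♦

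From now on put $\nu_k=t_{k+1}^{-1/2}+\sqrt L$. Then
$$h\sum_{k<N}\nu_k^2\le CL.\tag{2.12}$$

### 2.5 Lemma: Integration by Parts

*For $1\le l\le N$ and every vector field $\Phi\in C_b^\infty(\mathbb R^d;\mathbb R^d)$,*
$$\big|E\langle a(t_l,Y_l),\nabla\Phi(Y_l)\rangle\big|\le C\sqrt D\,\big(\nu_l\|\Phi\|_l+\sqrt h\,\|\nabla\Phi\|_l\big).$$

Ordinary integration by parts would produce $\operatorname{div}a$, whose norm can be of order $d$ under (A1). We avoid it by propagating both factors backwards in time.

**Proof.** Put $A_k=Q_{k,l}\,a(t_l,\cdot)$, $w_k=Q_{k,l}\Phi$ and $m_k=\nabla w_k$. By (A3), $|A_k|\le\Lambda\sqrt d$.

For every matrix $M$ with $|M|=1$, the scalar function $\langle M,a(t_l,\cdot)\rangle$ has gradient bounded by $K$. Iterating (2.8) shows that $\langle M,A_k\rangle$ has gradient bounded by $C$. Hence $A_k$ is $C$-Lipschitz, and (2.5) gives
$$e_k(A_{k+1})\le\|A_{k+1}(Y_{k+1})-A_{k+1}(Y_k)\|\le C\sqrt{Dh}.$$

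Let $S_k=E\langle A_k(Y_k),m_k(Y_k)\rangle$. We must bound $S_l$. We have $Q_kA_{k+1}=A_k$ and $Q_km_{k+1}=m_k-B_kw_{k+1}$. Conditioning on $Y_k$ and using (2.7) therefore gives
$$\begin{aligned}
|S_{k+1}-S_k|&\le e_k(A_{k+1})\,e_k(m_{k+1})+\Lambda\sqrt d\,\|B_kw_{k+1}\|_k\\
&\le C\sqrt D\,\big(\sqrt h\,e_k(m_{k+1})+h\|m_{k+1}\|_{k+1}\big).
\end{aligned}$$
By (2.10) and (2.11), the terms with $k\le l-2$ sum to at most $C\sqrt{DL}\,\|\Phi\|_l$. The term $k=l-1$ is at most $C\sqrt{Dh}\,\|\nabla\Phi\|_l$. Finally, (2.10) gives $|S_0|\le C\sqrt{d/t_l}\,\|\Phi\|_l$, and $t_l\ge t_{l+1}/2$. ♦

### 2.6 Lemma: Increments of the Coefficients

*For $c=a$ or $c=b$, $0\le k<N$, and $m$ with values in the same space as $c$, put*
$$I_k^c(m)=E\langle m(Y_{k+1}),\Delta_kc\rangle.$$
*Then*
$$|I_k^c(m)|\le C\sqrt D\,\big(h\nu_k\|m\|_{k+1}+\sqrt h\,e_k(m)\big).\tag{2.13}$$
*For every vector field $\phi$ we also have*
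$$|I_k^a(\nabla\phi)|\le C\sqrt D\,e_k(\phi)\le C\sqrt D\,\|\phi\|_{k+1}.\tag{2.14}$$

**Proof.** Given $(Y_k,Z_k)$, the matrix $\Delta_ka$ is fixed and $Y_{k+1}$ is Gaussian with covariance at least $\lambda\delta I$. By (2.3), the conditional mean of $\nabla\phi(Y_{k+1})$ has $L^2$ norm at most $e_k(\phi)/\sqrt{\lambda\delta}$. Together with (2.5), this proves (2.14).

For $k=0$, (2.13) follows from (2.5), because $\nu_0\ge h^{-1/2}$. Let $k\ge1$.

*First step: reduction.* Put $w=Q_km$. Then $\|w\|_k\le\|m\|_{k+1}$, and (2.6) gives $\|\nabla w\|_k\le Ch^{-1/2}e_k(m)$.

Replacing $m(Y_{k+1})$ by $w(Y_k)$ in $I_k^c(m)$ costs at most $C\sqrt{Dh}\,e_k(m)$. Replacing the time $t_k+\delta$ by $t_k$ then costs at most $K\sqrt d\,\delta\|w\|_k$, by (A2). We now omit the time argument $t_k$. It remains to prove
$$\big|E\langle w(Y_k),c(Z_k)-c(Y_k)\rangle\big|\le Ch\sqrt D\,\big(\nu_k\|w\|_k+\|\nabla w\|_k\big).\tag{2.15}$$

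*Second step: the heat equation.* For $0<s\le\delta$ let
$$G_sf(x)=Ef\big(x+sb(x)+\sqrt s\,\sigma(x)\xi\big),$$
where $\xi$ is standard normal. Let $i$ index the components of $c$, and put
$$\Phi_s=\sum_iw_i\,G_s\nabla c_i,\qquad R_s=\sum_iw_i\,G_s\nabla^2c_i.$$
Since $\partial_sG_sf=\langle b,G_s\nabla f\rangle+\frac12\langle a,G_s\nabla^2f\rangle$, the expectation in (2.15) equals
$$\int_0^\delta E\big[\langle b,\Phi_s\rangle(Y_k)+\tfrac12\langle a,R_s\rangle(Y_k)\big]\,ds.\tag{2.16}$$

*Third step: comparison of $R_s$ with $\nabla\Phi_s$.* For every vector field $F\in C_b^\infty$,
$$|G_s\nabla F|^2\le Cs^{-1}G_s|F|^2,\qquad|\nabla G_sF-G_s\nabla F|^2\le C\,G_s|F|^2.\tag{2.17}$$
The first inequality follows from (2.3). For the second, apply (2.1) and (2.2) to each component, with $\dot m=s\,\partial_vb$ and $\dot S=s\,\partial_va$. Then optimise over unit vectors $v$ and sum over components.

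Fix $x$ and take $F(y)=\sum_iw_i(x)\nabla c_i(y)$. By (A1), $|F(y)|\le K|w(x)|$ for all $y$. Thus (2.17) gives, at $x$,
$$|\Phi_s|\le K|w|,\qquad|R_s|\le Cs^{-1/2}|w|,\qquad\Big|\sum_iw_i\nabla G_s\nabla c_i-R_s\Big|\le C|w|.$$
The remaining term in $\nabla\Phi_s$ is the matrix product $(G_s\nabla c)^\top\nabla w$. Its first factor has operator norm at most $K$. Therefore
$$|\nabla\Phi_s-R_s|\le C(|w|+|\nabla w|).$$

*Final step.* Use $|a|\le\Lambda\sqrt d$ to replace $R_s$ by $\nabla\Phi_s$ in (2.16), and apply Lemma 2.5. Bound the drift term by (2.4). The integrand in (2.16) is then bounded in absolute value by
$$C\sqrt D\,\Big(\big(\nu_k+\sqrt{h/s}\big)\|w\|_k+\|\nabla w\|_k\Big).$$
Integration over $0<s\le\delta$ proves (2.15). ♦

## 3 Rates of Convergence

### 3.1 Proposition: Halving the Step

*For the interpolating chain and every scalar $g\in C_b^\infty$,*
$$|\partial_\tau Eg(Y_N)|\le C\sqrt{hDL}\,\|g\|_N,\tag{3.1}$$
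$$|\partial_\tau Eg(Y_N)|\le Ch\sqrt{DL}\,\|\nabla g\|_N.\tag{3.2}$$

**Proof.** Put $u_k=Q_{k,N}g$ and $v_k=\nabla u_k$. Differentiate the product $Q_0\cdots Q_{N-1}g$ one factor at a time. Applying (2.1) conditionally on $(Y_k,Z_k)$ gives
$$\partial_\tau Eg(Y_N)=\delta\sum_{k<N}\Big(I_k^b(v_{k+1})+\tfrac12I_k^a(\nabla v_{k+1})\Big).\tag{3.3}$$

*Proof of (3.1).* The term $k=N-1$, including its factor $\delta$, equals $E[g(Y_N)\zeta]$. Here $\zeta$ is the conditional score with $\dot m=\delta\Delta_{N-1}b$ and $\dot S=\delta\Delta_{N-1}a$. By (2.2) and (2.5), $\|\zeta\|\le C\sqrt{Dh}$.

By (2.5) and (2.14), the other terms contribute at most
$$C\sqrt{Dh}\sum_{k\le N-2}\big(h\|v_{k+1}\|_{k+1}+\sqrt h\,e_k(v_{k+1})\big).$$
Now use (2.10) and (2.11) with $\phi=g$.

*Proof of (3.2).* By (2.9) with $j=l=N$ and the Cauchy–Schwarz inequality,
$$\max_k\|v_k\|_k+\sqrt h\sum_{k<N}e_k(v_{k+1})\le C\|\nabla g\|_N.\tag{3.4}$$
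Hence (2.13) and (2.12) give
$$\sum_{k<N}|I_k^b(v_{k+1})|\le C\sqrt{DL}\,\|\nabla g\|_N.\tag{3.5}$$

The same argument does not apply directly to $\nabla v_{k+1}$, which involves second derivatives of the coefficients. We first decompose $v_{k+1}$. Put $\phi_N=\nabla g$, and $\phi_l=B_lu_{l+1}$ for $l<N$. Then $v_l=Q_lv_{l+1}+\phi_l$ for $l<N$, so
$$v_{k+1}=\sum_{l=k+1}^NQ_{k+1,l}\phi_l.$$
Moreover, (2.7) and (3.4) give
$$\sum_{l=1}^N\|\phi_l\|_l\le C\|\nabla g\|_N.\tag{3.6}$$

Fix $l$ and put $m_k=\nabla Q_{k,l}\phi_l$. Use (2.14) for $k=l-1$ and (2.13) for $k\le l-2$. This gives
$$\sum_{k<l}|I_k^a(m_{k+1})|\le C\sqrt D\Big(\|\phi_l\|_l+\sum_{k\le l-2}\big(h\nu_k\|m_{k+1}\|_{k+1}+\sqrt h\,e_k(m_{k+1})\big)\Big).$$
By (2.10), (2.11) and (2.12), the right side is at most $C\sqrt{DL}\,\|\phi_l\|_l$. No derivative of $\phi_l$ appears in this bound. Summing over $l$ and using (3.6), we obtain
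$$\Big|\sum_{k<N}I_k^a(\nabla v_{k+1})\Big|\le C\sqrt{DL}\,\|\nabla g\|_N.$$
Insert this and (3.5) into (3.3). ♦

### 3.2 Proof of Theorem 1.4

Let $Y^{(j)}$ be the Euler endpoint after $2^jN$ steps of length $2^{-j}h$. For smooth coefficients, Proposition 3.1 and Lemma 2.1.2 give
$$W_2(Y^{(j)},Y^{(j+1)})\le C2^{-j}h\sqrt{D(L+j)},$$
$$H(Y^{(j)},Y^{(j+1)})\le C\sqrt{2^{-j}hD(L+j)}.$$

For general coefficients, convolve $a$ and $b$ in $x$ with a smooth, compactly supported probability density. This preserves (A1)–(A3). As the support shrinks, the coefficients converge uniformly, and each fixed Euler chain converges in law. By lower semicontinuity, both inequalities hold without smoothness.

Finally, $Y^{(j)}\to X_{Nh}$ in $L^2$, by the classical convergence of the Euler scheme for Lipschitz coefficients. Sum the inequalities over $j\ge0$ and use lower semicontinuity again. ♦

### 3.3 Lemma: Smoothing

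Let $P_{s,t}$ be the transition kernel of $X$. The following inequality is of a known type; compare Wang [2011].

*For $0\le s<t\le T$ and laws $\mu,\nu$ with finite second moments,*
$$H(\mu P_{s,t},\nu P_{s,t})\le C(t-s)^{-1/2}\,W_2(\mu,\nu).$$

**Proof.** For smooth coefficients, let $Q$ be the kernel of an Euler chain with equal steps on $[s,t]$. The constant in (2.10) does not depend on the starting point. Hence $|\nabla Qg|^2\le C(t-s)^{-1}Qg^2$ everywhere.

Apply Lemma 2.1.2(a) as the starting point moves along the segment from $x$ to $y$. This gives $H^2(\delta_xQ,\delta_yQ)\le C|x-y|^2/(t-s)$. Remove the smoothing and let the step tend to zero, as in Section 3.2. Then integrate over an optimal coupling of $\mu$ and $\nu$, using convexity of $H^2$. ♦

### 3.4 Proof of Theorem 1.3

For $0\le j\le J+1$, let $\mu_j$ be the law at time $T$ of the process that follows the graded Euler chain until $s_j$ and the diffusion afterwards. Then $\mu_0$ is the law of $X_T$, and $\mu_{J+1}$ is the law of $Y^{\rm gr}$.

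To compare $\mu_j$ with $\mu_{j+1}$, condition on the common value $x$ at time $s_j$. Theorem 1.4 applies on $[s_j,s_{j+1}]$, with $d+|b(s_j,x)|^2$ in place of $D$. By (2.4), this quantity has mean at most $CD$.

For $j<J$, the step on this interval is $h_j\le T4^{-j}2^{-J}$, and the time remaining afterwards is $T8^{-j-1}$. The Wasserstein bound of Theorem 1.4, Lemma 3.3 and convexity give
$$H^2(\mu_j,\mu_{j+1})\le\frac{C\,h_j^2\,DL}{T8^{-j-1}}\le CDL\,4^{-J}2^{-j}.$$
The last interval consists of one step of length $T8^{-J}$. The Hellinger bound of Theorem 1.4 gives $H^2(\mu_J,\mu_{J+1})\le CD8^{-J}$, so the same estimate holds for $j=J$. Therefore
$$H(\mu_0,\mu_{J+1})\le C\sqrt{DL}\;2^{-J}\sum_{j\ge0}2^{-j/2}.$$
Since $2^J>N/4$, the theorem follows. ♦

### 3.5 Proof of Theorem 1.5

(a) Take $b(x)=-x$, $a=I$ and $x_0=(1,\dots,1)$. Both endpoints have independent Gaussian coordinates with variances at most $1$.

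Let the steps be $h_k$. Then $\sum h_k^2\ge1/N$ and $1-h_k\le\exp(-h_k-h_k^2/2)$. Hence the means of each coordinate differ by
$$r=e^{-1}-\prod_k(1-h_k)\ge e^{-1}\big(1-e^{-1/(2N)}\big)\ge\frac1{4eN}.$$
This gives $W_2\ge r\sqrt d$. The formula for the Hellinger affinity of two Gaussian laws gives $1-H^2/2\le e^{-dr^2/8}$.

(b) First let $d=1$ and $x_0=0$. Put
$$\eta=\frac1{2\sqrt N},\qquad a(x)=1+\eta\cos(\sqrt N x).$$
Multiply space by $\sqrt N$ and time by $N$. The diffusion becomes $dU=(1+\eta\cos U)^{1/2}dW$ on $[0,N]$, and its Euler chain $\bar U$ has step $1$. All $O$-terms below have absolute constants.

For $f_j(t)=E\cos(jU_t)$, Itô's formula gives
$$f_2'=-2f_2+O(\eta),\qquad f_1'=-\tfrac12f_1-\tfrac\eta4(1+f_2).$$
Thus $f_2=O(\eta)$ on $[N/2,N]$, and $f_1(N)=-\eta/2+O(\eta^2)$.

For $\bar f_j(k)=E\cos(j\bar U_k)$ we have
$$\bar f_j(k+1)=E\big[\cos(j\bar U_k)\,e^{-j^2(1+\eta\cos\bar U_k)/2}\big].$$
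Consequently $\bar f_2(k+1)=e^{-2}\bar f_2(k)+O(\eta)$, and
$$\bar f_1(k+1)=e^{-1/2}\Big(\bar f_1(k)-\tfrac\eta4\big(1+\bar f_2(k)\big)\Big)+O(\eta^2).$$
As before, $\bar f_2(k)=O(\eta)$ for $k\ge N/2$, and hence
$$\bar f_1(N)=-\frac{\eta}{4(\sqrt e-1)}+O(\eta^2).$$

Since $4(\sqrt e-1)\ne2$, there is an absolute $c_1>0$ with $|f_1(N)-\bar f_1(N)|\ge2c_1/\sqrt N$ for large $N$. The cosine is bounded by $1$, so $H\ge c_1/\sqrt N$.

In dimension $d$ take independent copies. They satisfy (A1)–(A3) with the stated constants. Affinities multiply, so $1-H^2/2\le\exp(-c_1^2d/(2N))$. ♦

## 4 Financial Applications

### 4.1 Corollary: Approximate Likelihood of a Sample

*Let $(b_\theta,a_\theta)$ be any family of coefficients, for example networks with weights $\theta$. Assume (A1)–(A3) on $[0,\infty)$ with common constants, and $|b_\theta|\le K\sqrt d$. Let $p_\theta$ be the joint density of $(X_1,\dots,X_n)$. Let $p_\theta^N$ be its Euler approximation, using the graded grid in each unit period. Then*
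$$\sup_\theta H^2(p_\theta,p_\theta^N)\le C\,\frac{nd\,(1+\log N)}{N^2}.\tag{4.1}$$

*If the right side tends to zero, then:*

*(a) $\log p_\theta^N-\log p_\theta\to0$ in probability under $p_\theta$, uniformly in $\theta$.*

*(b) For any prior on $\theta$, the $L^1$ distance between the exact and approximate posteriors tends to zero in mean, under the exact prior predictive law.*

**Proof.** Theorem 1.3 bounds the squared Hellinger distance of each transition by $CdL/N^2$, uniformly in the starting point. Integrate $\sqrt{p_\theta p_\theta^N}$ one observation at a time, beginning with the last. The joint affinity is at least $1-CndL/N^2$, which proves (4.1).

Statement (a) follows from $E_\theta\big(\sqrt{p_\theta^N/p_\theta}-1\big)^2\le H^2(p_\theta,p_\theta^N)$.

For (b), the mean distance between the posteriors is at most the $L^1$ distance between the two joint laws of parameter and data, plus the $L^1$ distance between their data marginals. Each is at most $2\sup_\theta H(p_\theta,p_\theta^N)$. ♦

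#### 4.1.1 Remarks

**The threshold $\sqrt{nd}$ in (4.1) cannot be lowered.** Take $a=I$ and $b(t,x)=\operatorname{dist}(t,2\mathbb Z)\,(1,\dots,1)$. On any grid with at most $N$ steps per period, each of the $nd$ independent scalar increments has a mean error of at least $1/(2N)$ in absolute value. Thus $1-H^2/2\le\exp(-nd/(32N^2))$.

**Large weights cost only a polynomial factor.** Keep the assumptions of Corollary 4.1. Let $K^2$ be a positive integer dividing $N$. The process $KX_{t/K^2}$ satisfies those assumptions with $K=1$. Apply (4.1) to $K^2$ of its periods, with $N/K^2$ steps in each. This gives a grid of at most $N$ steps on $[0,1]$ whose Euler endpoint $Y$ satisfies
$$H(Y,X_1)\le C(\lambda,\Lambda)\,K^3\sqrt{dL}/N.$$

### 4.2 Corollary: Value-at-Risk and Expected Shortfall

*Assume (A1)–(A3), let $0<\alpha<1$, and let $F(X_T)$ be the loss of a portfolio.*

*(a) Let $F$ be measurable, and let $\mathrm{VaR}_\alpha^N$ be the $\alpha$-quantile of $F(Y^{\rm gr})$. Then*
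$$P\big(F(X_T)>\mathrm{VaR}_\alpha^N\big)\le1-\alpha+C\sqrt{DL}/N.$$

*(b) Let $F$ be $1$-Lipschitz. With $N$ equal steps, the Expected Shortfalls of $F(Y_N)$ and $F(X_T)$ at level $\alpha$ differ by at most $C\sqrt{DL}/(N\sqrt{1-\alpha})$.*

**Proof.** Part (a) follows from Theorem 1.3. For (b), the $L^2(0,1)$ distance between the two quantile functions is at most $W_2(Y_N,X_T)$. Expected Shortfall is the average of the quantile function over $(\alpha,1)$. Apply the Cauchy–Schwarz inequality and Theorem 1.4. ♦

Part (a) includes portfolios of digital options.

### 4.3 Corollary: Equilibrium Distributions

*Let the coefficients be time-independent and satisfy (A1) and (A3). Suppose that, for some $T$,*
$$W_2(\mu P_{0,T},\nu P_{0,T})\le\tfrac12W_2(\mu,\nu)$$
*for all laws with finite second moments. Let $\pi$ be the invariant law. For $0<\varepsilon\le1/2$, there is a grid with at most*
$$C\varepsilon^{-1}\sqrt D\,\log^{3/2}(D/\varepsilon)$$
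*steps whose Euler endpoint is within Hellinger distance $\varepsilon$ of $\pi$.*

The contraction holds, for example, if $2\langle x-y,b(x)-b(y)\rangle+|\sigma(x)-\sigma(y)|^2\le-\gamma|x-y|^2$ for some $\gamma>0$. Reversibility is not required.

**Proof.** The contraction principle and (2.4) give the existence of $\pi$ and the bound $W_2(\delta_{x_0},\pi)\le C\sqrt D$.

Let $\mu_j$ be the Euler law after $j$ periods of length $T$, each with $N$ equal steps. Put $r_j=W_2(\mu_j,\pi)$. By (A1), $(d+\int|b|^2d\mu_j)^{1/2}\le C(\sqrt D+r_j)$. Theorem 1.4 and convexity give
$$r_{j+1}\le\tfrac12r_j+C\frac{\sqrt L}N\big(\sqrt D+r_j\big).$$
For $N$ larger than a constant independent of $d$, it follows that $r_j\le C\sqrt D\,\big((3/4)^j+\sqrt L/N\big)$.

Add one period on the graded grid. By Theorem 1.3 and Lemma 3.3, the final law is within Hellinger distance $C\sqrt D\,\big((3/4)^j+\sqrt L/N\big)$ of $\pi$. Take $j$ of order $\log(D/\varepsilon)$ and $N$ of order $\varepsilon^{-1}\sqrt{D\log(D/\varepsilon)}$. ♦

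## Conclusion

Under (A1)–(A3), with initial drift of size $O(\sqrt d)$, about $\sqrt d/\varepsilon$ Euler steps approximate the transition density to Hellinger accuracy $\varepsilon$, provided that they accumulate at the observation date. No deterministic grid does essentially better over this class, and equal steps can require $d/\varepsilon^2$. When $|b|\le K\sqrt d$ everywhere, about $\sqrt{nd}$ steps per period suffice for the likelihood of $n$ observations.

A factor $\sqrt{\log N}$ separates our upper and lower bounds, and we have not determined whether it is necessary. The results concern the discretisation error. They do not bound the cost of evaluating the Euler density by Monte Carlo integration, or of maximising it over the weights.

## References

- [T] The source thesis, on Value-at-Risk, artificial neural networks and extreme value theory. Chapter 4, *Financial Predictions using Diffusion Networks*.
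- Alfonsi, A., Jourdain, B. and Kohatsu-Higa, A. [2015]. Optimal transport bounds between the time-marginals of a multidimensional diffusion and its Euler scheme. *Electron. J. Probab.* 20. arXiv:1405.7007.
- Altschuler, J. and Chewi, S. [2024]. Shifted composition III: local error framework for KL divergence. Preprint.
- Ambrosio, L., Gigli, N. and Savaré, G. [2008]. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.
- Bakry, D., Gentil, I. and Ledoux, M. [2014]. *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Bally, V. and Talay, D. [1996]. The law of the Euler scheme for stochastic differential equations II. *Monte Carlo Methods Appl.* 2.
- Dalalyan, A. [2017]. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Stat. Soc. B* 79.
- Durmus, A. and Moulines, É. [2019]. High-dimensional Bayesian inference via the unadjusted Langevin algorithm. *Bernoulli* 25.
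- Geiss, S. [2002]. Quantitative approximation of certain stochastic integrals. *Stoch. Stoch. Rep.* 73.
- Gobet, E. and Labart, C. [2008]. Sharp estimates for the convergence of the density of the Euler scheme in small time. *Electron. Commun. Probab.* 13.
- Konakov, V. and Menozzi, S. [2017]. Weak error for the Euler scheme approximation of diffusions with non-smooth coefficients. *Electron. J. Probab.* 22. arXiv:1604.00771.
- Li, R., Zha, H. and Tao, M. [2022]. Sqrt(d) dimension dependence of Langevin Monte Carlo. *ICLR*.
- Lyons, T. and Zheng, W. [1988]. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.
- Mikulevičius, R. and Platen, E. [1991]. Rate of convergence of the Euler approximation for diffusion processes. *Math. Nachr.* 151.
- Pagès, G. and Panloup, F. [2023]. Unadjusted Langevin algorithm with multiplicative noise: total variation and Wasserstein bounds. *Ann. Appl. Probab.* 33.
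- Pedersen, A. R. [1995]. A new approach to maximum likelihood estimation for stochastic differential equations based on discrete observations. *Scand. J. Statist.* 22.
- Pedrotti, F. and Whalley, P. [2026]. Preprint on the Wasserstein mixing time of the unadjusted Langevin algorithm (cited from memory).
- Wang, F.-Y. [2011]. Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds. *Ann. Probab.* 39.
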